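\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\der}{\Rightarrow^{*}}
\newcommand{\UFO}{\mathit{UFO}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\red}{\mathit{red}}
\newcommand{\eps}{\varepsilon}

\title{Elementary Multimodal Logics and Well-Quasi-Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which composition laws $R_{b_1}\circ\dots\circ R_{b_k}\subseteq R_a$, with $k\ge1$, make multimodal logic decidable over every class of frames that obeys them and is defined by a universal sentence. For a finite set of laws, and for each of local, finite local and global satisfiability, we show that this happens exactly when the laws, read as context-free productions, well-quasi-order the words. In that case these three problems and finite global satisfiability are in \NEXP{} for each fixed universal sentence, even with equality.
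\end{abstract}

\section{Introduction}

A multimodal language has one operator $\Diamond_a$ for each letter $a$ of a finite alphabet. The operator is interpreted by a binary relation $R_a$ on a set of worlds. When the admissible relations are described by a first-order sentence, the resulting logic is called \emph{elementary}. We consider universal sentences, which can say, for instance, that a relation is deterministic, linear or irreflexive.

Many familiar conditions on frames are \emph{composition laws}: a path with a given sequence of labels can be replaced by a single edge. Transitivity is one example and the inclusion of one relation in another is a second. Such laws can be written as context-free productions, here $a\to aa$ and $a\to b$. The logics that they define on their own are known as grammar logics \cite{DN05}.

For a single relation, transitivity has a remarkable effect: the logic stays decidable whatever universal condition is added \cite{MO13}. For two relations, making each of them transitive does not have this effect \cite{M18}. This suggests that separate transitivity is the wrong multimodal counterpart of transitivity, and we ask for the right one. \emph{Which sets of composition laws keep the logic decidable under every further universal condition?}

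\smallskip
\noindent\textbf{Main results.}
Hemaspaandra and Schnoor \cite{HS11} found an equality-free universal sentence with an undecidable unimodal logic. Michaliszyn, Otop and Kiero\'nski \cite{MOK15} showed that universal Horn sentences give decidable logics with one relation, but not always with two. Michaliszyn \cite{M18} extended the latter result to transitive relations. He also showed that no algorithm recognises the universal sentences whose logic is decidable \cite{M26}. The closest positive result is due to Michaliszyn and Otop \cite{MO13}: over a universally defined class of frames with one transitive relation, the local problems are in \NEXP{} and the global ones are in NP. Related work treats subframe logics given by modal axioms, namely extensions of a bimodal provability logic \cite{W98} and pretransitive logics \cite{KS24,D24}. The classes considered here need not be modally definable or have the finite model property.

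We answer the question for finite sets of laws with nonempty paths. If the derivation relation of the laws is a well-quasi-order, then the local and global satisfiability problems and their finite variants are in \NEXP{} for every fixed universal sentence that implies the laws. If it is not, then some equality-free universal sentence implies the laws and has undecidable local, finite local and global satisfiability. For finite global satisfiability we prove undecidability under a periodicity assumption, which holds, for example, whenever each letter derives a regular language.

Thus the single law $R_a\circ R_b\circ R_a\subseteq R_a$ restores decidability for two transitive relations. The upper bound also covers any chain $R_1\subseteq\dots\subseteq R_n$ of transitive relations, and one relation with $R^k\subseteq R$ for any $k\ge2$. The case $k=2$ is the decidability theorem of \cite{MO13}, which our proof does not use.

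\section{Preliminaries}

Fix a finite nonempty alphabet $\Sigma$. A \emph{frame} is a nonempty set $M$ with binary relations $R_a$, $a\in\Sigma$. A \emph{structure} $\mathfrak M$ is a frame with a valuation of propositional variables. Modal formulas are built with $\neg$, $\wedge$ and $\Diamond_a$, and have the usual Kripke semantics. We write $\square_a$ for $\neg\Diamond_a\neg$ and $\Diamond_{a_1\dots a_n}$ for $\Diamond_{a_1}\cdots\Diamond_{a_n}$. Given a formula $\varphi$, the \emph{type} of a world is the set of subformulas of $\varphi$ true in it. We put $\pred_a(y)=\{x: xR_ay\}$.

Universal sentences use the symbols $R_a$ and may use equality, unless they are called equality-free. For a fixed sentence $\Phi$, the problem $\Phi$-SAT asks whether a given modal formula holds at some world of a structure whose frame satisfies $\Phi$. The problem $\Phi$-GSAT asks for such a structure in which it holds at all worlds. The problems $\Phi$-FINSAT and $\Phi$-GFINSAT require the structure to be finite.

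A \emph{law} $a\to w$, where $a\in\Sigma$ and $w\in\Sigma^+$, states that $xR_ay$ whenever a path labelled $w$ leads from $x$ to $y$. Throughout, $G$ is a finite set of laws and $\der$ is the derivation relation of $G$, read as a rewriting system. If $a\der w$, then every frame satisfying $G$ satisfies $a\to w$. The relation $\der$ is a \emph{well-quasi-order} if every infinite sequence $w_1,w_2,\dots$ of nonempty words has $w_i\der w_j$ for some $i<j$.

A \emph{stretch} is a word $aw$ such that $a\in\Sigma$, $w\in\Sigma^+$ and $a\der aw$. It is \emph{closed} if it also ends with $a$. A word \emph{contains} another if the latter is a contiguous factor of it. We use the following part of the characterisation of total regulators by Bucher, Ehrenfeucht and Haussler.

\begin{theorem}[\cite{BEH85}]\label{t:beh}
The following are equivalent: \emph{(i)} $\der$ is a well-quasi-order; \emph{(ii)} every sufficiently long word contains a closed stretch; \emph{(iii)} every sufficiently long word contains a stretch.
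\end{theorem}

We also use one fact about semigroups \cite[Chapter~2]{HS12}. Let $B$ be a semigroup with a compact Hausdorff topology in which $f\mapsto fg$ is continuous for each $g$. Then $B$ has a minimal right ideal that contains an idempotent $e$. For $f\in B$, the right ideal $efB$ lies inside this ideal and so equals it. Therefore
\begin{equation}\label{e:min}
\text{for every } f\in B \text{ there is } p\in B \text{ with } efp=e .
\end{equation}

A \emph{domino system} is a finite set of tiles with horizontal and vertical compatibility relations. It is undecidable whether a system tiles $\mathbb N^2$ \cite{B66}. Moreover, no decidable set separates the systems with a doubly periodic tiling from those with no tiling \cite{GK72}.

\section{Decidability under composition laws}

Let $\UFO(G)$ be the set of universal sentences that imply all the laws of $G$. This extends the notation of \cite{M18}, where $G$ consists of transitivity laws. Our main result is the following.

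\begin{theorem}\label{t:main}
Let $G$ be a finite set of laws $a\to w$ with $w$ nonempty.
\begin{enumerate}
\item If $\der$ is a well-quasi-order, then for every $\Phi\in\UFO(G)$ the problems $\Phi$-SAT, $\Phi$-FINSAT, $\Phi$-GSAT and $\Phi$-GFINSAT are in \NEXP.
\item Otherwise, there is an equality-free $\Phi\in\UFO(G)$ for which $\Phi$-SAT, $\Phi$-FINSAT and $\Phi$-GSAT are undecidable. If some periodic infinite word contains no stretch, then $\Phi$ can be chosen so that $\Phi$-GFINSAT is undecidable too.
\end{enumerate}
\end{theorem}

\begin{corollary}
In each case below, either all four problems are in \NEXP{} for every $\Phi\in\UFO(G)$, or all four are undecidable for one equality-free $\Phi\in\UFO(G)$.
\begin{enumerate}
\item Every language $\{w:a\der w\}$ is regular. The first alternative holds iff $\der$ is a well-quasi-order.
\item $\Sigma=\{a,b\}$ and $G$ includes $a\to aa$ and $b\to bb$. The first alternative holds iff $a\der(ab)^ka$ or $b\der(ba)^kb$ for some $k\ge1$.
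\item $G$ consists of $a\to aa$ for all $a\in\Sigma$ and of some inclusions $a\to b$. The first alternative holds iff any two letters are comparable under $\der$.
\item $\Sigma=\{a\}$. The first alternative holds iff $G$ has a law $a\to a^k$ with $k\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The words containing no stretch form a regular language closed under factors. If it is infinite, then by pumping it includes all powers of a nonempty word.
(2) The words $aa$ and $bb$ are closed stretches, and words that avoid them alternate.
(3) If $a$ and $b$ are incomparable, then $(ab)^\omega$ contains no stretch. If all letters are comparable, then in a word with no closed stretch a greatest letter occurs only once. By induction on the number of letters, such a word is shorter than $2^{|\Sigma|}$.
(4) Consider $a^\omega$.
\end{proof}

\subsection{The decidable case}

We prove a statement that does not mention laws. A path $x_0R_{a_1}x_1\cdots R_{a_n}x_n$ is \emph{tight} if there are no $1\le i<j\le n$ with $a_i=a_j$ and $\pred_{a_i}(x_i)\subseteq\pred_{a_i}(x_j)$. A frame is \emph{$N$-absorbing} if it has no tight path with $N$ edges.

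\begin{theorem}\label{t:abs}
Let $\Phi$ be a universal sentence all of whose models are $N$-absorbing, for some fixed $N$. Then the four satisfiability problems for $\Phi$ are in \NEXP.
\end{theorem}

This implies the first part of Theorem~\ref{t:main}. Indeed, by Theorem~\ref{t:beh} the label of every long enough path contains a closed stretch $a_i\dots a_j$. If $yR_{a_i}x_i$, then this stretch labels a path from $y$ to $x_j$, and so $yR_{a_i}x_j$.

The proof of Theorem~\ref{t:abs} builds on Fine's idea of selecting maximal witnesses \cite{F85}. Maximal witnesses need not exist here, and we cannot identify worlds without risking $\Phi$. We therefore select witnesses along ultrafilters, using minimal idempotents as in Ramsey theory \cite{HS12}. The resulting model may be infinite, but it has a description of exponential size.

Fix an input formula $\varphi$. Its subformulas of the form $\Diamond_a\chi$ are called \emph{demands}. Let $D$ be the set of demands, $m=|D|$ and $L=(m+1)^N$. For $d=\Diamond_a\chi$, a \emph{$d$-witness} for $x$ is a world $y$ such that $xR_ay$ and $y\models\chi$. Define a preorder on worlds by
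\[
y\sqsubseteq_d y' \quad\text{iff}\quad \pred_a(y)\subseteq\pred_a(y') \text{ and } (y\models\chi \text{ implies } y'\models\chi).
\]
If $y$ is a $d$-witness for $x$ and $y\sqsubseteq_dy'$, then so is $y'$.

\begin{lemma}\label{l:path}
In a structure with an $N$-absorbing frame, let $x_i$ be a $d_i$-witness for $x_{i-1}$, for $i=1,\dots,L$. Then $d_i=d_j$ and $x_i\sqsubseteq_{d_i}x_j$ for some $1\le i<j\le L$.
\end{lemma}

\begin{proof}
Let $a_i$ be the letter of $d_i$. We read the indices in order and maintain a list $C_1,\dots,C_h$ of nonempty sets of indices, initially the empty list. Put $c_l=\max C_l$. The list has two properties:
\begin{itemize}
\item Within each $C_l$, all $a_i$ are the same letter $a$, and $\pred_a(x_i)$ is nondecreasing in $i$.
\item $x_0,x_{c_1},\dots,x_{c_h}$ is a tight path labelled $a_{c_1}\dots a_{c_h}$, and $c_h$ is the last index read.
\end{itemize}
On reading $j$, extend this path by $x_j$. If it stays tight, append $\{j\}$ to the list. Otherwise take the least $l$ with $a_{c_l}=a_j$ and $\pred_{a_j}(x_{c_l})\subseteq\pred_{a_j}(x_j)$, add $j$ to $C_l$, and discard the later sets. The new sequence is a path by the inclusion, and it is tight by the minimality of $l$.

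We always have $h<N$. The vector $(|C_1|,\dots,|C_h|,0,\dots,0)\in\mathbb N^N$ increases lexicographically at each step, so it takes $L+1$ values. Only $L$ vectors have all entries at most $m$. Hence some $C_l$ reaches $m+1$ elements, and two of them have the same demand.
\end{proof}

\noindent\textbf{Finite descriptions.}
A \emph{scheme} is a partial deterministic automaton over $D$ with the following components.
\begin{itemize}
\item Its states form a prefix-closed set of words over $D$ of length less than $L$. The initial state is $\eps$.
\item Each state $\sigma$ has a set $\tau(\sigma)$ of subformulas of $\varphi$ that respects the Boolean connectives.
\item The transition $\delta(\sigma,d)$ is defined exactly when $d\in\tau(\sigma)$. It leads either to $\sigma d$ (a \emph{push}) or to a prefix of $\sigma$ that ends with $d$ (a \emph{return}). If $d=\Diamond_a\chi$, then $\chi\in\tau(\delta(\sigma,d))$.
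\end{itemize}
A \emph{run} from $\sigma$ is a word that can be read from $\sigma$. A \emph{cycle} is a run that consists of zero or more pushes followed by one return, and ends in the state where it began. We reduce a run by repeatedly deleting cycles that do not include its first step.

A cycle within a run is determined by its last step, which is its only return. So distinct cycles are disjoint, deletions commute, and every run $\alpha$ has a unique reduced form $\red(\alpha)$. Reduction preserves the first letter and the final state.

Reduced runs have length at most $L^2$. To see this, cut a reduced run into blocks, starting a new block at the first step and at each return. Consider the states reached by the first steps of successive blocks. Each is shorter than the previous one, since otherwise the return would close a cycle that can be deleted. So there are fewer than $L$ blocks, each with fewer than $L$ steps.

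A \emph{table} $\Lambda$ assigns a subset of $\Sigma\cup\{=\}$ to each triple $(\sigma,\alpha,\beta)$ in which $\alpha$ and $\beta$ are reduced runs from $\sigma$. It defines relations on the set of all runs from $\eps$. Write two such runs as $\gamma\alpha$ and $\gamma\beta$, where $\gamma$ is their longest common prefix, and put
\[
\gamma\alpha\;R_a\;\gamma\beta \quad\text{iff}\quad a\in\Lambda\bigl(\delta(\eps,\gamma),\red(\alpha),\red(\beta)\bigr).
\]
The symbol $=$ defines a relation $\approx$ in the same way. For a run $\gamma$ from $\eps$, let $\tau[\gamma]=\tau(\delta(\eps,\gamma))$. The table is \emph{correct} if:
\begin{enumerate}
\item[(C1)] $a\in\Lambda(\sigma,\eps,d)$ whenever $d=\Diamond_a\chi\in\tau(\sigma)$;
\item[(C2)] if $\gamma R_a\gamma'$, $\chi\in\tau[\gamma']$ and $\Diamond_a\chi\in D$, then $\Diamond_a\chi\in\tau[\gamma]$;
\item[(C3)] $\approx$ is an equivalence compatible with $\tau[\cdot]$ and with all $R_a$, and $\Phi$ holds when equality is read as $\approx$.
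\end{enumerate}

\begin{lemma}\label{l:check}
A scheme with a correct table yields a structure whose frame satisfies $\Phi$ and whose types are exactly the sets $\tau[\gamma]$. Correctness can be tested in time exponential in a polynomial of $|\varphi|$.
\end{lemma}

\begin{proof}
Take the quotient by $\approx$, with the valuation given by $\tau[\cdot]$. Its frame satisfies $\Phi$ by (C3). By (C1), (C2) and induction on subformulas, the class of $\gamma$ has type $\tau[\gamma]$.

Condition (C1) is read off the table. Conditions (C2) and (C3) are universal statements about $k$ runs, where $k$ depends only on $\Phi$. Any $k$ runs, together with $\eps$ and their pairwise longest common prefixes, form a tree with at most $2k$ nodes. Replace each segment between adjacent nodes by its reduced form. First letters and final states are preserved, so the shape of the tree and the types do not change. By the uniqueness of reduced forms, neither do the table entries used for pairs of nodes. It is therefore enough to test $k$-tuples of runs of length at most $2kL^2$.
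\end{proof}

\begin{lemma}\label{l:exist}
Let $\mathfrak M$ be a structure whose frame is $N$-absorbing and satisfies $\Phi$, and let $w_0\in M$. There is a scheme with a correct table such that $\tau(\eps)$ is the type of $w_0$ and every $\tau(\sigma)$ is realised in $\mathfrak M$. If $M$ is finite, then $\mathfrak M$ has a substructure with at most $(m+1)^L$ worlds, including $w_0$, in which every world keeps its type.
\end{lemma}

\begin{proof}
\emph{Step 1: maps into ultrafilters.}
Let $B$ be the set of maps from $M$ to the space of ultrafilters on $M$, with the compact product topology. We identify worlds with principal ultrafilters. For an ultrafilter $U$ and $f,g\in B$, put
\[
Uf=\bigl\{A\subseteq M:\{x:A\in f(x)\}\in U\bigr\},\qquad (fg)(x)=f(x)g .
\]
Then $(Uf)g=U(fg)$, so $B$ is a monoid, and $f\mapsto fg$ is continuous for each $g$. Write $f\equiv_Uf'$ if $f(x)=f'(x)$ for $U$-almost all $x$. The definitions give two rules:
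\begin{itemize}
\item if $f\equiv_Uf'$, then $Uf=Uf'$ and $fg\equiv_Uf'g$;
\item if $g\equiv_{Uf}g'$, then $fg\equiv_Ufg'$.
\end{itemize}

For a demand $d$, let $B_d$ consist of the maps $f$ such that $\{y:x\sqsubseteq_dy\}\in f(x)$ for all $x$. Since $\sqsubseteq_d$ is a preorder, $B_d$ is a closed submonoid. Choose an idempotent $e_d\in B_d$ that satisfies \eqref{e:min} in $B_d$. Let $s_d\colon M\to M$ choose a $d$-witness for each world satisfying $d$. If $p\in B_d$ and $x\models d$, then $(s_dp)(x)$-almost all worlds are $d$-witnesses for $x$. Put
\[
t_d=s_de_d,\qquad t_{d_1\dots d_h}=t_{d_1}\cdots t_{d_h},\qquad U_\sigma=t_\sigma(w_0).
\]

We shall use iterated ultrafilter quantifiers. Fix an order on $D$. Let $F$ be a finite prefix-closed set of words over $D$, with a map $f_\alpha\in B$ attached to each nonempty $\alpha\in F$. Put $x_\eps=w_0$. Bind the other variables $x_\alpha$ in lexicographic order, prefixes first, binding $x_{\alpha d}$ by ``for $f_{\alpha d}(x_\alpha)$-almost all $x_{\alpha d}$''. A statement holds \emph{generically} if it is true under these quantifiers. The quantifiers commute with the Boolean connectives. In particular, finitely many generic statements hold together for some actual choice of worlds. Enlarging $F$ only adds vacuous quantifiers.

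\smallskip
\emph{Step 2: the scheme.}
We generate the states starting from $\eps$. Let $\tau(\sigma)$ be the type of $U_\sigma$-almost all worlds. Given a state $\sigma$ and a demand $d\in\tau(\sigma)$, look for a factorisation $\sigma=\pi\mu$ such that $\pi$ ends with $d$ and
\begin{equation}\label{e:ret}
\text{for $U_\pi$-almost all $x$, for $t_{\mu d}(x)$-almost all $y$,}\quad x\sqsubseteq_dy .
\end{equation}
If one exists, fix it and put $\delta(\sigma,d)=\pi$. Otherwise make $\sigma d$ a state and put $\delta(\sigma,d)=\sigma d$.

Suppose that some word $d_1\dots d_L$ became a state. Attach $t_{d_i}$ to its prefix of length $i$ and call the corresponding variable $x_i$. Generically, each $x_i$ is a $d_i$-witness for $x_{i-1}$. If $i<j$ and $d_i=d_j$, then \eqref{e:ret} failed for $\pi=d_1\dots d_i$ and $\mu=d_{i+1}\dots d_{j-1}$, so generically $x_i\not\sqsubseteq_{d_i}x_j$. This contradicts Lemma~\ref{l:path}. Hence all states are shorter than $L$.

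\smallskip
\emph{Step 3: cancelling cycles.}
We assign a map $g(\sigma,d)$ to each transition. For a push, let $g(\sigma,d)=t_d$. For a return from $\sigma=\pi\mu$ to $\pi$, condition \eqref{e:ret} gives $f\in B_d$ with $f\equiv_{U_\pi}t_{\mu d}$: put $f(x)=x$ at the exceptional worlds and $f(x)=t_{\mu d}(x)$ elsewhere. By \eqref{e:min}, choose $p\in B_d$ with $e_dfp=e_d$, and let $g(\sigma,d)=t_d\,p\,e_d$.

In both cases $g(\sigma,d)\in s_dB_d$ and $g(\sigma,d)e_d=g(\sigma,d)$. Moreover,
\begin{equation}\label{e:U}
U_\sigma\, g(\sigma,d)=U_{\delta(\sigma,d)} .
\end{equation}
This is clear for a push. For a return, $U_\pi=U_\pi e_d$ because $\pi$ ends with $d$, so the left side is $U_\pi t_{\mu d}\,p\,e_d=U_\pi e_dfp\,e_d=U_\pi$. For $d=\Diamond_a\chi$, equation \eqref{e:U} gives $\chi\in\tau(\delta(\sigma,d))$, so we have a scheme.

Let $g(\sigma,\alpha)$ be the product of these maps along a run $\alpha$ from $\sigma$. We claim that
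\begin{equation}\label{e:red}
g(\sigma,\alpha)\equiv_{U_\sigma}g(\sigma,\red(\alpha)).
\end{equation}
Consider a run $\alpha\lambda\beta$ from $\sigma$, where $\alpha$ is nonempty and $\lambda$ is a cycle at $\pi=\delta(\sigma,\alpha)$. Let $d$ be the last letter of $\pi$. Both $\alpha$ and $\lambda$ end with $d$. Hence $g(\sigma,\alpha)=g(\sigma,\alpha)e_d$ and $g(\pi,\lambda)=t_{\mu d}\,p\,e_d$, where $\mu$, $f$ and $p$ are those chosen for the return that ends $\lambda$. By \eqref{e:U}, $U_\sigma g(\sigma,\alpha)=U_\pi$. The rules of Step~1 now give
\[
g(\sigma,\alpha\lambda\beta)\equiv_{U_\sigma} g(\sigma,\alpha)\,e_dfp\,e_d\,g(\pi,\beta)=g(\sigma,\alpha\beta).
\]
Repeating this proves \eqref{e:red}.

\smallskip
\emph{Step 4: the table.}
Attach the map $g(\delta(\eps,\gamma),d)$ to each run $\gamma d$ from $\eps$. Put $\gamma R_a\gamma'$ if generically $x_\gamma R_ax_{\gamma'}$, and $\gamma\approx\gamma'$ if generically $x_\gamma=x_{\gamma'}$.

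These relations are given by a table. Take runs $\gamma\alpha$ and $\gamma\beta$, in lexicographic order, with longest common prefix $\gamma$, and let $\sigma=\delta(\eps,\gamma)$. The variables along $\gamma$ are bound first, then those along $\alpha$, and then those along $\beta$. So for any binary relation $P$ on $M$, the statement $P(x_{\gamma\alpha},x_{\gamma\beta})$ holds generically iff
\[
\text{for $U_\sigma$-almost all $x$, $g(\sigma,\alpha)(x)$-almost all $y$, $g(\sigma,\beta)(x)$-almost all $z$,}\quad P(y,z).
\]
By \eqref{e:red}, this depends only on $\sigma$, $\red(\alpha)$ and $\red(\beta)$. These also determine the order of the two runs. It remains to take for $P$ the relations $R_a$, their converses, and equality.

Generically $x_{\gamma d}$ is a $d$-witness for $x_\gamma$, which gives (C1). Generically $x_\gamma$ has type $\tau[\gamma]$. Thus any finitely many runs can be sent to worlds of $\mathfrak M$ with the same types and the same relations, so that $\approx$ becomes equality. The universal conditions (C2) and (C3) are therefore inherited from $\mathfrak M$.

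Finally, if $M$ is finite, then each $U_\sigma$ is a world. By \eqref{e:U}, $U_{\delta(\sigma,d)}$ is a $d$-witness for $U_\sigma$. The substructure formed by these worlds thus preserves their types.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:abs}]
For $\Phi$-SAT, guess a scheme and a table, test correctness, and check that $\varphi\in\tau(\eps)$. For $\Phi$-GSAT, check instead that $\varphi\in\tau(\sigma)$ for all $\sigma$. Since $L$ is polynomial in $|\varphi|$, the guess has exponential size. The procedure is sound by Lemma~\ref{l:check} and complete by Lemma~\ref{l:exist}. For the finite problems, guess a structure with at most $(m+1)^L$ worlds and evaluate $\Phi$ and $\varphi$ in it.
\end{proof}

\subsection{The undecidable case}

Assume that $\der$ is not a well-quasi-order. As in \cite{M18}, we attach small markers to a grid and let a universal sentence close its squares. The difficulty is that the laws add edges between distant parts of the grid, and a model could use them as witnesses. We first find a word that prevents this.

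By Theorem~\ref{t:beh} and K\"onig's lemma, some infinite word $u=u_0u_1\dots$ contains no stretch. We take $u$ periodic if possible. Replacing each letter by a fixed representative of its class under mutual derivability creates no stretch. So we may assume that mutually derivable letters of $u$ are equal. Every infinite word has a uniformly recurrent word in the closure of its shifts. So we may also assume that each factor of $u$ occurs in $u$ with bounded gaps.

An \emph{unfolding} of a factor $b_1\dots b_n$ of $u$ is a sequence of words $y_1,\dots,y_n$ such that $b_i\der y_i$ for all $i$ and $y_1\cdots y_n$ is again a factor of $u$. It \emph{moves} position $i$ if $y_i\ne b_i$.

\begin{lemma}\label{l:v}
There is a factor $v$ of $u$, of length at least $3$, such that no unfolding of $v$ moves any of its first three positions.
\end{lemma}

\begin{proof}
Otherwise there is an infinite sequence of factors, each obtained from the previous one by an unfolding that moves one of these positions. Let $i$ be the least position moved infinitely often. Drop an initial part of the sequence so that no smaller position is moved any more. Let $a_n$ be the $i$th letter of the $n$th factor.

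Choose $n<n'$ such that $a_n=a_{n'}$ and position $i$ is moved in between. The composed unfoldings turn $a_n$ into a factor of $u$ that begins with $a_{n'}$. This factor is not a stretch, so it has length one. Hence each of these unfoldings replaces $a_l$ by the single letter $a_{l+1}$. The letters $a_n,\dots,a_{n'}$ are then mutually derivable, and so equal. Thus position $i$ was not moved, a contradiction.
\end{proof}

Shift $u$ so that it begins with $v$. Fix $K\ge4$ such that every factor of $u$ of length $K$ contains $v$. A \emph{colour} is a triple $\kappa=(z,i,j)$, where $i,j\in\mathbb Z_2$ and $z$ is a factor of $u$ of length $K$, called the \emph{word} of $\kappa$. Number the colours $1,\dots,c$. If $\kappa$ has number $l$, put $n^-_\kappa=4+l$ and $n^+_\kappa=2c+5-l$. Both numbers are at least $5$, their sum is $2c+9$, and the set $\{n^-_\kappa,n^+_\kappa\}$ determines $\kappa$.

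\smallskip
\noindent\textbf{The intended frames.}
We define a graph $Q$, a part of which is shown in Figure~\ref{f:Q}. It has \emph{grid points} $(i,j)\in\mathbb N^2$. The point $(i,j)$ has \emph{level} $n=i+j$ and colour $\kappa=(u_n\dots u_{n+K-1},\,i\bmod2,\,j\bmod2)$. It has edges to $(i+1,j)$, to $(i,j+1)$, and to two \emph{hubs} of its own. One hub has edges to $n^-_\kappa$ \emph{spokes} of its own, and the other to $n^+_\kappa$. Each spoke has an edge to its own \emph{tip}, and each tip has an edge to $(i+4,j)$. Levels increase by one along edges, and an edge leaving level $n$ is labelled $u_n$.

If $u$ is periodic, then for each positive even multiple $P$ of its period we also form the finite graph $Q_P$, by taking coordinates and levels modulo $P$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={font=\small}]
\node (g) at (0,0.3) {$(i,j)$};
\node (h) at (2.8,1.6) {$(i+1,j)$};
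\node (v) at (2.8,0.5) {$(i,j+1)$};
\node (d) at (5.8,1.05) {$(i+1,j+1)$};
\node (b) at (2.8,-0.7) {two hubs};
\node (s) at (5.8,-0.7) {spokes};
\node (t) at (8.3,-0.7) {tips};
\node (n) at (11,-0.7) {$(i+4,j)$};
\draw[->] (g) -- node[above] {$u_n$} (h);
\draw[->] (g) -- (v);
\draw[->] (h) -- node[above] {$u_{n+1}$} (d);
\draw[->] (v) -- (d);
\draw[->] (g) -- node[below] {$u_n$} (b);
\draw[->] (b) -- node[below] {$u_{n+1}$} (s);
\draw[->] (s) -- node[below] {$u_{n+2}$} (t);
\draw[->] (t) -- node[below] {$u_{n+3}$} (n);
\end{tikzpicture}
\caption{A square of $Q$ and the marker of its first point, where $n=i+j$.}\label{f:Q}
\end{figure}

Each of these graphs gives an \emph{intended frame}. Put $xR_ay$ if the graph has a path from $x$ to $y$ whose label is derivable from $a$. Then add a world $\rho$, with $\rho R_ay$ for all $a$ and all $y$, including $y=\rho$. This world serves as a spy point, a device used in \cite{BS95,M18}. Intended frames satisfy $G$. Since $u$ contains no stretch, they also have the following property.
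\begin{quote}
$(*)$\quad If $x\ne\rho$ has level $n$, then its $R_{u_n}$-successors are exactly its successors in the graph.
\end{quote}

Let $k=(K+5)(4c+22)$, which bounds the size of every set of worlds used below. The sentence $\Phi$ has two conjuncts:
\begin{enumerate}
\item the laws of $G$;
\item $\forall x_1\dots x_k\,\bigvee_\Delta\Delta(x_1,\dots,x_k)$, where $\Delta$ ranges over the complete conjunctions of literals $x_iR_ax_j$ and $\neg x_iR_ax_j$ that hold of some $k$-tuple in some intended frame.
\end{enumerate}
There are finitely many such $\Delta$. So $\Phi$ is an equality-free member of $\UFO(G)$, and it holds in all intended frames and their induced subframes. In a model of $\Phi$, every set of at most $k$ worlds has a \emph{chart}, that is, a map $h$ into an intended frame such that $xR_ay$ iff $h(x)R_ah(y)$.

\smallskip
\noindent\textbf{Reading colours.}
Let $q$ be a variable and let $r_1,\dots,r_{2c+4}$ be satisfiable, pairwise contradictory propositional formulas in fresh variables. If the word of $\kappa$ begins with $a_0a_1a_2$, put
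\begin{gather*}
\mathit{mark}_\kappa=\Diamond_{a_0}\bigl(\square_{a_1}q\wedge\eta(n^+_\kappa)\bigr)\wedge\Diamond_{a_0}\bigl(\square_{a_1}\neg q\wedge\eta(n^-_\kappa)\bigr),\\
\text{where}\quad \eta(n)=\bigwedge_{l=1}^{n}\Diamond_{a_1}\bigl(\Diamond_{a_2}\top\wedge\square_{a_2}r_l\bigr).
\end{gather*}
If $x\models\mathit{mark}_\kappa$, a \emph{$\kappa$-marker} of $x$ is a choice of witnesses for all the diamonds in this formula. It has at most $4c+20$ worlds.

\begin{lemma}\label{l:colour}
Let $h$ be a chart defined on $x$ and on a $\kappa$-marker of $x$, with $h(x)\ne\rho$. Then $h(x)$ is a grid point of colour $\kappa$, provided that one of the following holds:
\begin{enumerate}
\item[(a)] the word of $\kappa$ begins with $u_nu_{n+1}u_{n+2}$, where $n$ is the level of $h(x)$;
\item[(b)] the word of $\kappa$ begins with $v$, and $h$ is defined on a path from $x$ labelled $v$.
\end{enumerate}
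\end{lemma}

\begin{proof}
Assume (a). By $(*)$, the edges of the marker are mapped to edges of the graph. Let $y^+$ and $y^-$ be the witnesses of the two outer diamonds. A chosen successor of $y^+$ satisfies $q$, so it is not an $R_{a_1}$-successor of $y^-$. As $h$ also preserves non-edges, $h(y^+)\ne h(y^-)$. In the same way, the formulas $r_l$ show that the $n^\pm_\kappa$ chosen successors of $y^\pm$ have distinct images.

Only hubs have five or more successors in the graph. So $h(x)$ is a grid point, and its two hubs have at least $n^+_\kappa$ and $n^-_\kappa$ spokes, respectively. Together they have $2c+9$ spokes, so both bounds are exact and the colour is $\kappa$.

Assume (b). The image of the path avoids $\rho$. Replacing its edges by paths of the graph gives an unfolding of $v$ whose result is a prefix of $u_nu_{n+1}\dots$. By Lemma~\ref{l:v}, condition (a) holds.
\end{proof}

\noindent\textbf{Tilings.}
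Let $\mathcal T$ be a domino system with a distinguished set $E$ of tiles. We use a variable $p_\kappa$ for each colour, a variable for each tile, and a variable $\mathit{stop}$. The formula $\varphi_{\mathcal T}$ says that at most one $p_\kappa$ holds. A world satisfying $p_\kappa$ is a \emph{grid world} of colour $\kappa$. For a grid world of colour $\kappa=(az,i,j)$, where $a\in\Sigma$, call the grid worlds among its $R_a$-successors its \emph{children}. About such a world, $\varphi_{\mathcal T}$ also says the following.
\begin{enumerate}
\item It satisfies $\mathit{mark}_\kappa$ and carries exactly one tile.
\item Each child has a colour $(zb,i+1,j)$ or $(zb,i,j+1)$ with $b\in\Sigma$. The child is called \emph{horizontal} or \emph{vertical} accordingly, and its tile is compatible with the parent's tile in that direction.
\item Either all children satisfy $\mathit{stop}$ or none does.
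\item If it satisfies $\mathit{stop}$, then its tile is in $E$. Otherwise it has a horizontal and a vertical child.
\end{enumerate}

Consider a structure whose frame satisfies $\Phi$ and in which $\varphi_{\mathcal T}$ holds everywhere. An \emph{anchor} is a grid world that satisfies $\Diamond_v\top$ and whose word begins with $v$. A path of $K$ steps from parent to child is labelled by the word of its first world. This word contains $v$, so the path passes through an anchor. Hence every descendant of an anchor is reached from some anchor in at most $K$ such steps.

\begin{lemma}\label{l:square}
Let $x$ be an anchor or a descendant of one. Let $y$ be a horizontal child of $x$, $y'$ a vertical child of $x$, and $x'$ a vertical child of $y$. Then $x'$ is a horizontal child of $y'$.
\end{lemma}

\begin{proof}
Take a path of at most $K$ steps from parent to child that leads from an anchor $x_0$ to $x$. Let $W$ consist of this path and $y,y',x'$. Take a chart $h$ on $W$, on a marker of each world of $W$, and on a path from $x_0$ labelled $v$.

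By condition 2, $x_0$ is not its own child, so $h(x_0)\ne\rho$. By Lemma~\ref{l:colour}(b), $h(x_0)$ is a grid point with the colour of $x_0$. This property passes from a world of $W$ to its children in $W$. Indeed, if the image of the parent has level $n$, then by $(*)$ the image of the child has level $n+1$. The word of the child begins with $u_{n+1}u_{n+2}u_{n+3}$ because $K\ge4$, so Lemma~\ref{l:colour}(a) applies.

Let $h(x)=(i,j)$. By $(*)$ and the parities, $h(y)=(i+1,j)$, $h(y')=(i,j+1)$ and $h(x')=(i+1,j+1)$. So $h(y')R_ah(x')$, where $a$ is the first letter of the word of $y'$. Therefore $y'R_ax'$, and by the parities this child is horizontal.
\end{proof}

Call a tiling of a triangle $\{(i,j):i+j\le n\}$ \emph{final} if all its tiles with $i+j=n$ are in $E$.

\begin{lemma}\label{l:tile}
Suppose that some anchor carries the tile $t$. Then $\mathcal T$ has a tiling with $t$ at the origin that either covers $\mathbb N^2$ or is final. If $\mathit{stop}$ holds nowhere, the first case occurs.
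\end{lemma}

\begin{proof}
We choose worlds $x_{i,j}$ one diagonal at a time, so that $x_{i+1,j}$ is a horizontal and $x_{i,j+1}$ a vertical child of $x_{i,j}$. Let $x_{0,0}$ be the anchor, and suppose that the diagonals up to $n$ are defined. Neighbours on diagonal $n$ have a common parent, so all its worlds agree on $\mathit{stop}$. If they satisfy it, we have a final tiling. Otherwise, let $x_{n+1,0}$ be a horizontal child of $x_{n,0}$, and for $i+j=n$ let $x_{i,j+1}$ be a vertical child of $x_{i,j}$. For $j\ge1$, Lemma~\ref{l:square} applied at $x_{i,j-1}$ shows that $x_{i+1,j}$ is a horizontal child of $x_{i,j}$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{t:main}]
\emph{The global problems.} Consider the formula
\[
\varphi_{\mathcal T}\;\wedge\;\neg\mathit{stop}\;\wedge\;\bigvee_{|w|\le3}\Diamond_w\bigvee_\kappa p_\kappa .
\]
A global model of it has a grid world, hence a path of $K$ steps from parent to child, and hence an anchor. By Lemma~\ref{l:tile}, $\mathcal T$ tiles $\mathbb N^2$.

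Conversely, given a tiling, take the intended frame of $Q$. Label the grid points with their colours and tiles. Make $q$ true exactly at the spokes of the larger hub of each grid point, and make $r_l$ true at the $l$th tip of each hub. By $(*)$, $\varphi_{\mathcal T}$ holds everywhere. Every world reaches a grid point in at most three steps. So $\Phi$-GSAT is undecidable.

If $u$ is periodic, then a doubly periodic tiling gives in the same way a finite model on a suitable $Q_P$. By \cite{GK72}, $\Phi$-GFINSAT is then undecidable.

\smallskip
\emph{The local problems.} Let $v$ occur in $u$ at a position $n_0\ge1$. Let $\kappa_0,\kappa_1,\kappa_2$ be the colours of $(0,0)$, $(n_0,0)$ and $(n_0-1,1)$. Their words begin with $v$, and $\kappa_1\ne\kappa_2$. Put
\[
\mathit{spy}=\Diamond_v\top\wedge\mathit{mark}_{\kappa_1}\wedge\mathit{mark}_{\kappa_2}.
\]
Suppose that $x\models\mathit{spy}$ in a structure whose frame satisfies $\Phi$, and let $y$ be any world. Take a chart $h$ on $x$, $y$, both markers of $x$, and a path from $x$ labelled $v$. If $h(x)\neq\rho$, then Lemma~\ref{l:colour}(b) gives $h(x)$ two different colours. So $h(x)=\rho$, and $xR_ay$ for all $a$.

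We now encode a deterministic Turing machine, started on the empty tape, along the diagonals of $\mathbb N^2$. Diagonal $2s$ holds the cells $-s,\dots,s$ at time $s$, with the head and its state marked. Diagonal $2s+1$ holds the pairs of adjacent cells among $-s-1,\dots,s+1$ at that time. We let the head disappear after acceptance. Except at the origin, the content of $(i,j)$ is a function of the contents of $(i-1,j)$ and $(i,j-1)$, where a missing neighbour is read as blank.

A tile records these three contents and the axes on which its point lies. Adjacent tiles must agree on the information they share. We omit the tiles that mention the rejecting state, and let $E$ be the set of tiles whose own content has no head. The tile $t_0$ of the origin then forces all other tiles. If the machine accepts, every sufficiently large triangle has a final tiling with $t_0$ at the origin. If it rejects, no tiling with $t_0$ at the origin is final or covers $\mathbb N^2$.

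For this system $\mathcal T$ and any fixed letter $a$, consider
\[
\mathit{spy}\;\wedge\;\square_a\varphi_{\mathcal T}\;\wedge\;\Diamond_a(p_{\kappa_0}\wedge t_0\wedge\Diamond_v\top).
\]
If this formula holds at some world, then $\varphi_{\mathcal T}$ holds everywhere and an anchor carries $t_0$. By Lemma~\ref{l:tile}, the formula is unsatisfiable over $\Phi$ when the machine rejects.

When the machine accepts, take a final tiling with $n\ge\max(n_0,|v|)$. Restrict the intended frame of $Q$ to $\rho$, the grid points of level at most $n$, and their hubs, spokes and tips. Label it as above, with $\mathit{stop}$ true exactly at the grid points of level $n$. This finite frame satisfies $\Phi$, and the formula holds at $\rho$.

No decidable set separates the accepting machines from the rejecting ones. So $\Phi$-SAT and $\Phi$-FINSAT are undecidable.
\end{proof}

\section{Discussion and conclusions}

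For local, finite local and global satisfiability, a finite set of composition laws with nonempty paths guarantees decidability under all universal conditions exactly when its derivation relation is a well-quasi-order. This accounts for the contrast between one and two transitive relations. The word $a^\omega$ contains the stretch $aa$, whereas $(ab)^\omega$ contains no stretch under $a\to aa$ and $b\to bb$. The grid of \cite{M18} alternates its two relations in just this way.

We have not settled finite global satisfiability without the periodicity assumption, which our proof needs in order to close the grid into a torus. Our undecidable sentences are also not claimed to be Horn, unlike those of \cite{M18}. In general they cannot be: for one relation and no laws, $\der$ is not a well-quasi-order, yet all universal Horn sentences give decidable logics \cite{MOK15}.

Theorem~\ref{t:abs} applies beyond composition laws, but it does not cover weak transitivity, where $xRyRz$ implies $xRz$ or $x=z$. It would be interesting to extend the classification to laws with such exceptions.

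\end{document}
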